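# On the Support Recovery of Hard Thresholding Pursuit without an Objective Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard thresholding pursuit (HTP) recovers a sparse support at any restricted condition number once its sparsity parameter $k$ is relaxed. The proofs track an objective function, but the algorithm only uses the gradient, so it can be run on any equation $G(x)=0$. We ask what survives when $x-G(x)$ is merely a restricted contraction with constant $\rho<1$. Existing arguments stop at $\rho=1/\sqrt2$.

We show that the critical value is $\pi/4$ in two settings: $\ell_1$-Lipschitz maps with $k=O(s)$, and a fixed contraction of $\ell_2(\mathbb N)$ with $k$ sufficiently large. For $\rho<\pi/4$ and any step size, HTP finds the support of an $s$-sparse signal above the noise level in $O(s)$ iterations. For $\rho>\pi/4$ and any step size, there is a noiseless affine problem on which it fails for every $k\ge s$ below the dimension. Without the $\ell_1$ condition, $k=O(s)$ suffices below an algebraic number $\rho_\dagger\approx0.778$, and this constant is sharp for step sizes at least $8/5$.

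## 1. Introduction

We study the problem of identifying the support $S$ of an $s$-sparse signal $\bar x$ that approximately solves an equation $G(x)=0$. The HTP algorithm of Foucart (2011), with step size $\eta>0$ and sparsity $k\ge s$, repeats three steps:

$$b^{t+1}=x^t-\eta\,G(x^t),\tag{HTP1}$$
$$S^{t+1}=\operatorname{supp}(b^{t+1},k),\tag{HTP2}$$
$$x^{t+1}\text{ is supported on }S^{t+1}\text{ and }G(x^{t+1})_{S^{t+1}}=0.\tag{HTP3}$$

Here $\operatorname{supp}(v,k)$ indexes the $k$ largest entries of $v$ in magnitude, with ties broken arbitrarily.

Usually $G=\nabla F$, and (HTP3) minimizes $F$ over a support. Bouchot et al. (2016) proved that $O(s)$ iterations suffice for least squares under a restricted isometry condition. For an arbitrary restricted condition number $\kappa$, guarantees are obtained by relaxing $k$ to the order of $\kappa^2s$ (Jain et al., 2014; Yuan et al., 2016). Shen & Li (2017) bounded the number of iterations by $O(s\kappa\log\kappa)$, allowing arbitrary signals and inexact solutions of (HTP3).

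The analysis of Shen & Li has two separate parts. Their Lemma 12 shows that a gradient step is a restricted contraction, and their Lemmas 16, 18 and 19 proceed from such estimates without function values. Their Prop. 5, which handles large $\kappa$ by relaxing $k$, relies on the decrease of $F$. This raises our question: *is the objective needed, or does relaxed sparsity make HTP work for every contraction?*

Equations without an objective are common. The map $G(x)=\tilde A^\top(Ax-y)$ with $\tilde A\neq A$ arises with instrumental variables and in the oblique pursuits of Lee et al. (2013). Sparse temporal-difference learning is a fixed-point problem (Painter-Wakefield & Parr, 2012).

For affine maps and $k=s$, Lee et al. extended Foucart's condition, which reads $\rho<1/\sqrt3$. For larger $k$, combining Lemma 16 of Shen & Li with Foucart's estimate for (HTP3) multiplies the error by at most
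$$\sqrt{1+s/k}\;\frac{\rho}{\sqrt{1-\rho^2}}$$
per iteration. This covers $\rho<1/\sqrt2$, and we know of no guarantee beyond it. In finite element theory, quasi-orthogonality can replace a missing energy (Feischl, 2022; Feischl & Niederkofler, 2026). It requires nested subspaces, whereas HTP discards coordinates.

### 1.1. Contribution

We show that the objective is needed, and we determine from which value of $\rho$ on.

- For $\rho<\pi/4$, HTP recovers the support of a sufficiently strong signal in $O(s)$ iterations. It needs $k=O(s)$ under an $\ell_1$ condition, and a finite, instance-dependent $k$ for any contraction of $\ell_2(\mathbb N)$ (Theorem 3). Both statements fail for every $\rho>\pi/4$ (Theorem 4).
- Under restricted contraction alone, $k=O(s)$ suffices for $\rho<\rho_\dagger\approx0.778$ (Theorem 5). For $\eta\ge8/5$ this constant cannot be improved (Theorem 6).

In place of the objective we use a fractional Sobolev norm of the trajectory in the time variable. Summing inequalities over pairs of iterates with nonnegative weights is the multiplier method of Zames & Falb (1968), used in optimization by Lessard et al. (2016). The new ingredient is a sharp inequality for the way HTP drops and restores a coordinate.

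Three other ideas have precedents. Our iteration count is a variant of the argument of Bouchot et al. (2016). Ben Gharbia & Gilbert (2012) used circulant matrices to make the Newton-min method cycle. Ryu et al. (2020) built worst-case operators by Lipschitz extension.

### 1.2. Notation

The index set $I$ is $\{1,\dots,d\}$ or $\mathbb N$. The map $G$ acts on $\ell_2(I)$, and $1\le s\le k<|I|$. We write $\|\cdot\|$ for the $\ell_2$ norm and $v_T$ for $v$ with its entries outside $T$ set to zero. We put
$$\bar x_{\min}=\min_{i\in S}|\bar x_i|,\qquad \|G_K(\bar x)\|=\sup_{|T|\le K}\|G(\bar x)_T\|.$$
The $j$-th unit vector is $\mathbf 1_j$. All proofs are in the appendix.

## 2. The Key Analysis

Let $B(x)=x-G(x)$. We use the following assumptions.

**(A1)** For every set $W$ with $|W|\le K$ and all $x,x'$ supported on $W$,
$$\|(B(x)-B(x'))_W\|\le\rho\|x-x'\|,\qquad 0<\rho<1.$$

**(A2)** For every $K$-sparse $x$, $\ \|B(x)-B(\bar x)\|_1\le\Lambda\|x-\bar x\|_1$.

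If $F$ is restricted $m$-strongly convex and $M$-smooth, then $G=2\nabla F/(m+M)$ satisfies (A1) with $\rho=(M-m)/(M+m)$. For affine maps, $\rho$ is the restricted biorthogonality constant of Lee et al. (2013), and (A2) bounds the absolute column sums of the matrix. The constant $\Lambda$ may be large.

By Banach's theorem, each $T$ with $|T|\le K$ carries a unique vector $x[T]$ with $x[T]=B(x[T])_T$. Hence (HTP3) is well defined. We also allow inexact solutions, requiring only that $x^t$ be supported on $S^t$ with $\|G(x^t)_{S^t}\|\le\epsilon$. For $t\ge1$ we write
$$x_*^t=x[S^t],\qquad y^t=B(x_*^t),\qquad e^t=x_*^t-\bar x,\qquad \xi=\|G_K(\bar x)\|+\epsilon.$$

To see the mechanism, suppose that $k$ is so large that (HTP2) discards only zero entries. The vectors $x_*^t$ and $y^t$ can differ at $i$ only if $i\notin S^t$. In that case $(x_*^t)_i=0$, and both vectors vanished at $i$ one step earlier. Subtracting $\bar x_i$ leads to the following notion.

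**Definition.** Two finitely supported real sequences $(e,f)$ on $\mathbb Z$ form a *drop pair* if there is a constant $c$ such that
$$e_t\ne f_t\quad\Longrightarrow\quad e_t=e_{t-1}=f_{t-1}=c.$$

The best bound for drop pairs in the $\ell_2$ norm is $\|e\|\le\sqrt2\|f\|$, which explains the barrier $1/\sqrt2$. A different norm does better.

**Lemma 1.** *Every drop pair satisfies*
$$\sum_{h\ge1}\sum_{t\in\mathbb Z}\frac{(e_{t+h}-e_t)^2}{4h^2-1}\le\frac{16}{\pi^2}\sum_{h\ge1}\sum_{t\in\mathbb Z}\frac{(f_{t+h}-f_t)^2}{4h^2-1}.$$

For finite $k$, many small entries may be discarded at once, and their total mass need not be negligible. This produces a second constant. Let $\varphi$ be the root in $(0,2/5)$ of
$$\frac{2+2\varphi-\varphi^2}{4+2\varphi^2}+\sigma^2=1,\qquad\text{where }\ \sigma=\frac{8\varphi-4\varphi^3}{4+\varphi^4}.\tag{1}$$
Both terms on the left increase on this interval, and evaluation gives $1/3<\varphi<0.334$. In particular $\sigma>5/8$. We define
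$$\rho_\dagger=\sqrt{1-\sigma^2}\approx0.778.$$

The next proposition takes the place of the usual one-step contraction.

**Proposition 2.** *Assume (A1). Let $1\le t_0\le t_1$, and suppose that $W=S\cup S^{t_0}\cup\dots\cup S^{t_1+1}$ has at most $K$ elements. Consider either of two cases:*

*(i) $\rho<\pi/4$ and $\Omega=W$;*

*(ii) $\rho<\rho_\dagger$ and $\Omega=S$.*

*Let $\delta_t=\|y^t_{\Omega\setminus S^{t+1}}\|$ be the mass discarded from $\Omega$. Then*
$$\sum_{t=t_0}^{t_1}\|e^t\|^2\le C_0\Big(\|e^{t_0}\|^2+\sum_{t=t_0}^{t_1}(\delta_t^2+\xi^2)\Big).$$
*Here $C_0$ depends only on $\rho$. It is $O((\pi/4-\rho)^{-3})$ in case (i) and $O((\rho_\dagger-\rho)^{-2})$ in case (ii).*

## 3. Main Results

We say that HTP *recovers $\bar x$ within $N$ iterations* if, from every starting point and for all $t\ge N$,
$$S\subset S^t,\qquad \operatorname{supp}(x^t,s)=S,\qquad \|x^t-\bar x\|\le\frac{\xi}{1-\rho}.$$

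**Theorem 3.** *Let $\rho<\pi/4$ and $\eta>0$. There are an integer $n=O((\pi/4-\rho)^{-3})$, depending only on $\rho$, and a constant $C=C(\rho,\eta)$ with the following property. Assume (A1) with $K=(n+2)k$, assume $\bar x_{\min}>C\xi$, and assume one of the following:*

*(a) (A2) holds and $k\ge C(1+\Lambda)^Cs$;*

*(b) $B$ is a $\rho$-contraction of $\ell_2(\mathbb N)$ and $k\ge k_0$, where $k_0$ is a finite number depending on $G,\bar x,\rho,\eta$.*

*Then HTP recovers $\bar x$ within $ns$ iterations.*

The constant $\pi/4$ cannot be increased in either part.

**Theorem 4.** *Let $\pi/4<\rho<1$. There are $s$ and $\Lambda$, depending only on $\rho$, such that the following holds for every $\eta>0$ and every $I$ with $|I|>s$. Some affine $\rho$-contraction $B$ of $\ell_2(I)$ has an $s$-sparse fixed point $\bar x$ and satisfies (A2), yet exact HTP started at $x^0=0$ has*
$$S\not\subset S^t\qquad\text{for all }t\ge1\text{ and all }s\le k<|I|.$$

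**Remark.** The failure is caused by (HTP3). Hard thresholding expands the distance to an $s$-sparse vector by a factor of at most $1+O(\sqrt{s/k})$ (Shen & Li, 2018). Thus plain iterative hard thresholding with unit step converges linearly on the same problem once $k/s$ is large.

We now ask for $k=O(s)$ under (A1) alone.

**Theorem 5.** *Let $\rho<\rho_\dagger$ and $\eta>0$. There are an integer $n=O((\rho_\dagger-\rho)^{-2})$, depending only on $\rho$, and a constant $C=C(\rho,\eta)$ with the following property. If (A1) holds with $K=(n+2)k$, $\bar x_{\min}>C\xi$ and $k\ge Cs$, then HTP recovers $\bar x$ within $ns$ iterations.*

**Theorem 6.** *Let $\rho_\dagger<\rho<1$ and $\eta\ge8/5$. There is an $s$ such that, for every sufficiently large $k$ and every $d\ge2k$, some $\rho$-contraction $B$ of $\mathbb R^d$ has an $s$-sparse fixed point $\bar x$ for which exact HTP started at $x^0=0$ has $S\not\subset S^t$ for all $t\ge1$.*

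Hence (A2) cannot be removed from Theorem 3(a). For $\rho_\dagger<\rho<\pi/4$ and $\eta\ge8/5$, each contraction of $\ell_2(\mathbb N)$ with a sparse fixed point is solved for all large $k$, but no bound on $k$ in terms of $s,\rho,\eta$ serves them all.

## 4. Conclusion and Future Work

Without an objective, relaxed sparsity makes HTP succeed up to $\rho=\pi/4$ in the two settings of Theorem 3, and no further. We have not treated the endpoints $\rho=\pi/4$ and $\rho=\rho_\dagger$. Under (A1) alone, the threshold for $k=O(s)$ is exactly $\rho_\dagger$ when $\eta\ge8/5$. For smaller steps, or for affine maps only, our results place it in $[\rho_\dagger,\pi/4]$, an interval of length below $0.008$, and its exact value remains open.

## A. Technical Lemmas

We write $z=e^{\mathrm i\omega}$ and $\hat v=\sum_tv_tz^t$. The symbol $\int$ denotes the mean over $\omega\in[0,2\pi]$, and $p_h=\int p\,z^{-h}$ are the Fourier coefficients of a function $p$. Given summable weights $w_*,w_1,w_2,\ldots\ge0$ with $w_1>0$, define
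$$Q(v)=w_*\|v\|^2+\sum_{h\ge1}w_h\sum_t(v_{t+h}-v_t)^2.\tag{2}$$
Then $Q(v)=\int q|\hat v|^2$, where $q=w_*+\sum_hw_h|1-z^h|^2$. We write $Q(u,v)$ for the associated bilinear form.

**Lemma 7.** *Let $p=|1-z|^2/q$, and assume that $p_h\le0$ for all $h\ne0$. Then every drop pair satisfies $Q(e)\le p_0q_0\,Q(f)$.*

*Proof.* Let $g=e-f$ and $D=\operatorname{supp}(g)$. By definition, $D$ contains no two consecutive integers, and $e=c$ on $D\cup(D-1)$. Changing signs if necessary, we assume $c\ge0$. Put
$$u=c-|e-c|,\qquad v=|g|.$$
These are images of $e$ and $g$ under 1-Lipschitz functions that fix zero. Hence $Q(u)\le Q(e)$ and $Q(v)\le Q(g)$. Moreover,
$$Q(e,g)=\sum_{t\in D}g_t\Big(w_*c+\sum_{h\ne0}w_{|h|}(c-e_{t+h})\Big).$$
The same formula for $Q(u,v)$ has $|g_t|$ and $|c-e_{t+h}|$ in place of $g_t$ and $c-e_{t+h}$. Therefore $|Q(e,g)|\le Q(u,v)$.

For real $\lambda$, let $r=v-\lambda u$. At each $t\in D$ we have $u_t=u_{t-1}$ and $v_{t-1}=0$. Parseval's identity and the Cauchy–Schwarz inequality give
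$$\|v\|^4=\Big(\sum_tv_t(r_t-r_{t-1})\Big)^2\le\Big(\int p|\hat v|^2\Big)Q(r).$$
Since $v\ge0$ and $p_h,q_h\le0$ for $h\neq0$, we have $\int p|\hat v|^2\le p_0\|v\|^2$ and $Q(v)\le q_0\|v\|^2$. Thus
$$Q(v-\lambda u)\ge\frac{Q(v)}{p_0q_0}\qquad\text{for all }\lambda.$$
Note that $p_0q_0\ge(\int|1-z|)^2>1$. Taking the discriminant in $\lambda$ and using the first paragraph, we obtain
$$Q(e,g)^2\le Q(u,v)^2\le\Big(1-\frac1{p_0q_0}\Big)Q(e)Q(g).$$
It follows that $Q(f)=Q(e)-2Q(e,g)+Q(g)\ge Q(e)/(p_0q_0)$. ∎

We call finitely supported sequences $(e,f)$ a *mask pair* if $e_t\in\{0,f_t\}$ for every $t$.

**Lemma 8.** *Let $\psi=\varphi^2/2$, $a(z)=1-\varphi z-\psi z^2$ and $q=|a(z)|^2$. Then $Q$ has the form (2) with $w_*>0$, and $p_0q_0=\rho_\dagger^{-2}$. Every drop pair and every mask pair satisfies $Q(e)\le\rho_\dagger^{-2}Q(f)$.*

*Proof.* Expanding $|a|^2$ gives
$$w_*=(1-\varphi-\psi)^2,\qquad w_1=\varphi(1-\psi),\qquad w_2=\psi,\qquad q_0=(1+\psi)^2,$$
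and all other weights vanish. The polynomial $a$ has no zero in the closed unit disc, so
$$a(z)\,p=\frac{2-z-z^{-1}}{a(z^{-1})}=-z+(2-\varphi)+(\text{negative powers of }z).$$
Comparing coefficients, with $p_{-h}=p_h$, yields
$$p_0-\varphi p_1-\psi p_2=2-\varphi,\qquad(1-\psi)p_1-\varphi p_0=-1,$$
$$p_h=\varphi p_{h-1}+\psi p_{h-2}\quad(h\ge2).$$
Hence
$$p_0=\frac{2}{(1+\psi)(1+\varphi-\psi)},\qquad p_1<-0.5,\qquad p_2<-0.08.$$
The recurrence makes all later coefficients negative. By (1), $1/(p_0q_0)=\rho_\dagger^2$. Lemma 7 now covers drop pairs.

Since $w_1>4w_2$, the function $q$ increases on $[0,\pi]$. Its extreme values are $q_\pm=(1\pm\varphi-\psi)^2$, and $(q_+-q_-)/(q_++q_-)=\sigma$. Kantorovich's inequality states that
$$Q(e)\int\frac{|\hat e|^2}{q}\le\frac{(q_++q_-)^2}{4q_+q_-}\|e\|^4=\rho_\dagger^{-2}\|e\|^4.$$
A mask pair satisfies $\|e\|^4=\langle e,f\rangle^2\le Q(f)\int|\hat e|^2/q$. Combining the two inequalities completes the proof. ∎

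**Lemma 9.** *Assume (A1). Let $t\ge1$ and $S\cup S^t\subset W$ with $|W|\le K$, and put $\mu_t=\|\bar x_{S\setminus S^t}\|$. Then*
$$\|(y^t-\bar x)_W\|\le\rho\|e^t\|+\|G_K(\bar x)\|,$$
$$\mu_t\le\|e^t\|\le\frac{\mu_t+\|G_K(\bar x)\|}{1-\rho},\qquad \|x^t-x_*^t\|\le\frac{\epsilon}{1-\rho}.$$

*Proof.* Apply (A1) and the triangle inequality to the identities
$$y^t-\bar x=B(x_*^t)-B(\bar x)-G(\bar x),\qquad e^t=(y^t-\bar x)_{S^t}-\bar x_{S\setminus S^t},$$
$$x^t-x_*^t=G(x^t)_{S^t}+(B(x^t)-B(x_*^t))_{S^t}.\qquad∎$$

**Lemma 10.** *In the setting of Lemma 9, let $T,T'\subset W$ satisfy $\|b^{t+1}_T\|\le\lambda\|b^{t+1}_{T'}\|$ with $0\le\lambda\le1$. Then*
$$\|y^t_T\|\le\bar\eta\lambda\|y^t_{T'}\|+C'\epsilon,$$
*where $\bar\eta=\max\{\eta,1/\eta\}$ and $C'$ depends only on $\rho,\eta$.*

*Proof.* The vector $(1-\eta)x_*^t+\eta y^t$ equals $y^t$ on $S^t$ and $\eta y^t$ elsewhere. On $W$ it is within $\epsilon'=(1+2\eta)\epsilon/(1-\rho)$ of $b^{t+1}=(1-\eta)x^t+\eta B(x^t)$. Hence
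$$\min\{1,\eta\}\|y_T^t\|\le\lambda\max\{1,\eta\}\|y^t_{T'}\|+2\epsilon'.\qquad∎$$

**Lemma 11.** *Let $V_1,V_2,\dots$ be numbers of the form $\|\bar x_T\|^2$ with $\emptyset\ne T\subset S$, and suppose that $V_{j+1}\le V_j/2$. Then the sequence has at most $s$ terms.*

*Proof.* Label the entries so that $|\bar x_1|\ge\dots\ge|\bar x_s|$, and let $R_l=\sum_{i=l}^s\bar x_i^2$ and $R_{s+1}=0$. Given $V=\|\bar x_T\|^2$, choose $l$ with $R_{l+1}<V\le R_l$. Then $T$ contains an index at most $l$, so $V\ge\bar x_l^2$ and $R_l=\bar x_l^2+R_{l+1}<2V$. Thus $V\in(R_l/2,R_l]$. Each of these $s$ intervals contains at most one term. ∎

## B. Proofs for Section 2

### B.1. Proof for Lemma 1

The Fourier series of $2|\sin(\omega/2)|$ gives
$$|1-z|=\frac4\pi\sum_{h\ge1}\frac{|1-z^h|^2}{4h^2-1}.$$
Take $q=|1-z|$ in Lemma 7. Then $p=q$, so $p_h<0$ for $h\neq0$, and $p_0=q_0=4/\pi$. ∎

### B.2. Proof for Prop. 2

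**Choice of the form.** In case (ii), take $Q$ from Lemma 8 and $\gamma=1/\rho_\dagger$.

In case (i), let $Q_1$ be the form with symbol $|1-z|$. Put $\Delta=\pi/4-\rho$, $w_*=\Delta/5$ and $Q=Q_1+w_*\|\cdot\|^2$. In a drop pair, $e_t-f_t$ is either zero or $f_{t-1}-f_t$. Hence $\|e-f\|^2\le(3\pi/4)Q_1(f)$, and
$$\|e\|^2\le\tfrac32\|f\|^2+3\|e-f\|^2\le\tfrac32\|f\|^2+\tfrac{9\pi}4Q_1(f).$$
Since $3/2<16/\pi^2$, Lemma 1 gives $Q(e)\le\gamma^2Q(f)$ with $\gamma^2=16/\pi^2+9\pi w_*/4$. Moreover,
$$\gamma^2\rho^2\le1-\frac{4\Delta}{\pi}+\frac{9\pi^3\Delta}{320}\le1-0.4\Delta.$$

For a sequence of vectors, let $\|\cdot\|_Q^2$ denote the sum of $Q$ over the coordinates.

**Contraction.** For $t_0\le t\le t_1$, let $f^t=(B(x_*^t)-B(\bar x))_W$. Within this proof, set $e^t=f^t=0$ at all other integers $t$. By (A1),
$$\|f^t\|\le\rho\|e^t\|,\qquad\|f^t-f^{t'}\|\le\rho\|e^t-e^{t'}\|\qquad\text{for all }t,t'\in\mathbb Z.$$
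The weights in (2) are nonnegative, so $\|f\|_Q\le\rho\|e\|_Q$.

**Removing the discarded entries.** Let $R^t=W\setminus(\Omega\setminus S^{t+1})$, and define
$$\tilde f^t=y^t_{R^t}-\bar x\quad(t_0\le t\le t_1),\qquad \tilde e^t=(x_*^t)_{R^t}-\bar x\quad(t_0<t\le t_1),\qquad\tilde e^{t_0}=\tilde f^{t_0}.$$
Both sequences are zero outside $[t_0,t_1]$.

Suppose that $\tilde e^t_i\ne\tilde f^t_i$. Because $x_*^t=y^t_{S^t}$, we must have $t_0<t\le t_1$ and $i\notin S^t$. Thus $\tilde e_i^t=-\bar x_i$. There are two possibilities.

- If $i\in\Omega$, then $i\notin R^{t-1}$, so $\tilde e_i^{t-1}=\tilde f_i^{t-1}=-\bar x_i$. Each coordinate in $\Omega$ therefore gives a drop pair.
- If $i\in W\setminus\Omega$, we are in case (ii) and $\bar x_i=0$. Each such coordinate gives a mask pair.

Consequently $\|\tilde e\|_Q\le\gamma\|\tilde f\|_Q$. Together with the contraction, this gives
$$(1-\gamma\rho)\|e\|_Q\le\|e-\tilde e\|_Q+\gamma\|f-\tilde f\|_Q.$$

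Inside the window, $\|f^t-\tilde f^t\|\le\delta_t+\xi$. We also have $\|e^t-\tilde e^t\|\le\delta_t$ for $t>t_0$, and $\|e^{t_0}-\tilde e^{t_0}\|\le2\|e^{t_0}\|+\delta_{t_0}+\xi$. Finally, $w_*\le q\le3$ in both cases. The claim follows with $C_0=O\big(w_*^{-1}(1-\gamma\rho)^{-2}\big)$. ∎

## C. Proofs for Section 3

Both positive results follow from the next lemma. In either case of Prop. 2, put
$$\theta=\frac1{2\sqrt{C_0}},\qquad n=\Big\lceil\frac{32C_0}{(1-\rho)^2}\Big\rceil.$$
A *window* consists of $n$ consecutive times $t_0,\dots,t_1$ with $t_0\ge1$. Its set $W$ has at most $(n+2)k=K$ elements.

**Lemma 12.** *Assume (A1). Suppose that, in every window,*
$$\delta_t\le\theta\|e^t\|+C_1\xi\qquad\text{whenever }S\not\subset S^t.\tag{3}$$
*If $\bar x_{\min}>C\xi$ for a sufficiently large $C=C(\rho,\eta,C_1)$, then HTP recovers $\bar x$ within $ns$ iterations.*

*Proof.* Consider a window in which $S\not\subset S^t$ throughout. Substituting (3) in Prop. 2 and absorbing the terms in $\theta$ gives
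$$\sum_{t=t_0}^{t_1}\|e^t\|^2\le2C_0\|e^{t_0}\|^2+2C_0(2C_1^2+1)n\xi^2.$$
Take $C\ge1$ with $C^2\ge8C_0(2C_1^2+1)$. We have $\mu_{t_0}\ge\bar x_{\min}>C\xi$, and Lemma 9 gives $\|e^{t_0}\|\le2\mu_{t_0}/(1-\rho)$. The right side is therefore at most $n\mu_{t_0}^2/2$. Since $\mu_t\le\|e^t\|$, some later time in the window has $\mu_t^2\le\mu_{t_0}^2/2$.

If $S\not\subset S^t$ for all $1\le t\le ns$, we can repeat this argument $s$ times from $t_0=1$. The resulting $s+1$ values contradict Lemma 11. So $S\subset S^t$ for some $t\le ns$.

At any such time, Lemma 9 gives $\|x^t-\bar x\|\le\xi/(1-\rho)$. By (A1), the restriction of $b^{t+1}-\bar x$ to $S^t\cup S^{t+1}$ has norm at most $(1+3\eta)\xi/(1-\rho)$. For large $C$, both bounds are below $\bar x_{\min}/2$. Hence $\operatorname{supp}(x^t,s)=S$, and no index outside $S$ can displace an index of $S$ in (HTP2). Thus $S\subset S^{t+1}$, and induction completes the proof. ∎

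### C.1. Proof for Theorem 3

We verify (3) with $\Omega=W$. The set $S^{t+1}\subset W$ indexes the $k$ largest entries of $b^{t+1}$. So every $L$ with $|L|\le k$ satisfies $\|b^{t+1}_{W\setminus S^{t+1}}\|\le\|b^{t+1}_{W\setminus L}\|$, and Lemma 10 yields
$$\delta_t\le\bar\eta\,\|y^t_{W\setminus L}\|+C'\epsilon.\tag{4}$$

**Part (a).** Define $v^0=\bar x$ and $v^{j+1}=\bar x+B(v^j_{S^t})-B(\bar x)$. Since $y^t=B(y^t_{S^t})$, assumptions (A1) and (A2) give
$$\|(y^t-v^{j+1})_W\|\le\rho\|(y^t-v^j)_W\|+\xi,$$
$$\|v^{j+1}-\bar x\|_1\le\Lambda\big(\|v^j-\bar x\|_1+\sqrt s\,\mu_t\big).$$
By induction and Lemma 9,
$$\|(y^t-v^j)_W\|\le\rho^j\|e^t\|+\frac{\xi}{1-\rho},\qquad\|v^j-\bar x\|_1\le(1+\Lambda)^j\sqrt s\,\|e^t\|.$$
Take $L=S\cup\operatorname{supp}(v^j-\bar x,k-s)$. The part of $v^j$ outside $L$ has norm at most $\|v^j-\bar x\|_1/\sqrt{k-s}$. Hence (4) gives
$$\delta_t\le\bar\eta\Big(\rho^j+(1+\Lambda)^j\sqrt{\frac s{k-s}}\Big)\|e^t\|+C_1\xi,$$
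with $C_1$ depending only on $\rho,\eta$. Fix $j$ with $\bar\eta\rho^j\le\theta/2$. Then (3) holds as soon as $k-s\ge4\bar\eta^2\theta^{-2}(1+\Lambda)^{2j}s$.

**Part (b).** Now $x[T]$ is defined for every $T\subset\mathbb N$. The fixed-point equations give
$$(1-\rho)\|x[T']-x[T]\|\le\|B(x[T])_{T\triangle T'}\|.$$
So $T\mapsto B(x[T])$ is a continuous map from the compact product space $\{0,1\}^{\mathbb N}$ to $\ell_2(\mathbb N)$. Its image is compact and therefore has uniformly small tails.

Choose $k_0\ge s$ so that every vector in the image has norm at most $\theta\bar x_{\min}/\bar\eta$ outside $L=\{1,\dots,k_0\}$. When $S\not\subset S^t$ we have $\|e^t\|\ge\bar x_{\min}$. Thus (4) implies (3) for all $k\ge k_0$. ∎

### C.2. Proof for Theorem 4

**A circulant block.** The numbers $\frac P2\tan\frac{\pi}{2P}$ tend to $\pi/4$. Choose $P\ge3$ such that $r=\frac P2\tan\frac{\pi}{2P}<\rho$. Let $U$ be the circulant matrix on $\mathbb Z_P$ with entries $U_{ij}=u_{i-j}$, where
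$$u_j=\frac1P\cot\frac{\pi(j-1/2)}P=\frac1P\sum_{l=1}^{P-1}\big(-\mathrm i\,e^{-\pi\mathrm il/P}\big)e^{2\pi\mathrm ilj/P}.$$
The second equality is a geometric sum. It shows that $U$ annihilates the constant vector and that its other eigenvalues have modulus one. Put $H=(1-r^2)(\mathrm{Id}+rU)^{-1}$. Then
$$\mathrm{Id}-H=r(U+r\,\mathrm{Id})(\mathrm{Id}+rU)^{-1}.$$
The matrix $U$ is normal, and $\lambda\mapsto(\lambda+r)/(1+r\lambda)$ preserves the closed unit disc. Hence $\|\mathrm{Id}-H\|\le r$.

Let $h=(\mathrm{Id}+rU)\mathbf 1_0$. We have $ru_1=-ru_0=1/2$, and the cotangent decreases on $(0,\pi)$. Therefore
$$h_0=h_1=\tfrac12,\qquad h_j<\tfrac12\ \ (j\ne0,1),\qquad\sum_jh_j=1,\qquad Hh=(1-r^2)\mathbf 1_0.\tag{5}$$

**The problem.** Write $I=\{\star\}\cup\mathbb Z_P\cup J$ and $S=\{\star\}\cup\mathbb Z_P$, so that $s=P+1$. Let $\bar x_\star=Z\ge1$, and let $\bar x=1/2$ on $\mathbb Z_P$. Choose $\nu_j>0$ for $j\in J$ with sum $\nu\le1$. With $v=x-\bar x$, define
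$$G(x)_\star=v_\star,\qquad G(x)_{\mathbb Z_P}=Hv_{\mathbb Z_P}-\frac{1-r^2}{2Z}\,v_\star\mathbf 1_1,$$
$$G(x)_j=v_j-\nu_j\sum_{i\in\mathbb Z_P}v_i\quad(j\in J).$$
The linear part of $B$ has norm at most $r+1/(2Z)+\nu\sqrt P$. This is below $\rho$ for large $Z$ and small $\nu$. Its absolute column sums are at most $\Lambda=\sqrt P+1$.

**The trajectory.** We claim that $S\setminus S^t=\{t\bmod P\}$ for all $t\ge1$, provided that $\nu$ is small enough in terms of $P$ and $\eta$.

The vector $b^1=-\eta G(0)$ equals $\eta Z$ at $\star$. It is zero at $1\in\mathbb Z_P$ and equals $\eta(1-r^2)/2$ on the rest of $\mathbb Z_P$. At $j\in J$ it has magnitude $\eta P\nu_j/2$. For small $\nu$, its nonzero entries in $S$ are its largest entries, so they are selected. Its only zero entry is not selected, because $k<|I|$. This proves the claim for $t=1$.

Suppose that the claim holds at time $t$. By (5), the solution of (HTP3) is
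$$x^t_\star=Z,\qquad x^t_i=\tfrac12-h_{i-t}\ \ (i\in\mathbb Z_P),\qquad x_j^t=-\nu_j\ \ (j\in J\cap S^t).$$
Indeed, this vector vanishes at index $t$, and $G(x^t)_{\mathbb Z_P}=-(1-r^2)\mathbf 1_t$.

Thus $b^{t+1}$ equals $\eta(1-r^2)$ at index $t$ and agrees with $x^t$ on the rest of $S$. Its only zero in $S$ is at index $t+1$. At $j\in J$ it has magnitude $\nu_j$ or $\eta\nu_j$. The same selection argument applies, with a bound on $\nu$ that is independent of $t$ and $k$. This proves the claim. ∎

### C.3. Proof for Theorem 5

We take $\Omega=S$ and $k\ge2s$. The set $S^{t+1}\setminus S$ has at least $k-s$ elements, and each of the corresponding entries of $b^{t+1}$ is at least as large in magnitude as every discarded entry. Hence
$$\|b^{t+1}_{S\setminus S^{t+1}}\|\le\sqrt{\frac s{k-s}}\;\|b^{t+1}_{S^{t+1}\setminus S}\|.$$
Lemmas 9 and 10 give
$$\delta_t\le\bar\eta\sqrt{\frac s{k-s}}\,\big(\|e^t\|+\xi\big)+C'\epsilon.$$
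So (3) holds when $k\ge Cs$, and Lemma 12 applies. ∎

### C.4. Proof for Theorem 6

We construct a periodic trajectory that is compatible with a $\rho$-contraction, and then extend the map. The notation is that of Lemma 8.

**Step 1: Fourier coefficients.** Let $m=|1-z|^2/q^2$. We have $a(z)^2=1-2\varphi z+\varphi^3z^3+\psi^2z^4$, and the highest term of
$$a(z)^2m=\frac{2-z-z^{-1}}{a(z^{-1})^2}$$
is $-z$. Hence
$$m_h-2\varphi m_{h-1}+\varphi^3m_{h-3}+\psi^2m_{h-4}=\begin{cases}-1,&h=1,\\0,&h\ge2.\end{cases}\tag{6}$$
Using $m_{-h}=m_h$, the case $h=2$ reads $(1+\psi^2)m_2=2w_1m_1$. The identity $\int qm=p_0$ reads $q_0m_0-2w_1m_1-2w_2m_2=p_0$. Together they give
$$m_2=\sigma m_1,\qquad m_0-m_2=p_0/q_0.\tag{7}$$

We solve the linear system formed by (7) and the cases $h=1,3,4$ of (6). For $1/3<\varphi<0.334$, this yields, each to within $0.002$,
$$(m_0,m_1,m_2,m_3,m_4)=(1.214,\,-0.185,\,-0.116,\,-0.122,\,-0.078).$$
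For $h\ge5$, induction in (6) gives $|m_h|\le0.668\cdot0.08+0.041\cdot0.19<0.08$. Consequently,
$$m_h\ge m_2\ \text{ for even }h\ne0,\qquad m_h\ge m_1\ \text{ for odd }h.\tag{8}$$

**Step 2: an extremal profile.** Define real sequences $e,f\in\ell_2(\mathbb Z)$ by
$$\hat e=\frac1{\sigma^2}\Big(1-\frac{1-z^{-1}}{p_0\,q}\Big),\qquad f=e-\mathbf 1_0.$$
Then $e_0-e_{-1}=\int(1-z)\hat e=0$. Using $\rho_\dagger^2=1-\sigma^2=1/(p_0q_0)$, we find
$$\Phi:=|\hat f|^2-\rho_\dagger^2|\hat e|^2=\sigma^2\Big|\hat e-\frac1{\sigma^2}\Big|^2-\frac{\rho_\dagger^2}{\sigma^2}=\frac{m-p_0/q_0}{\sigma^2p_0^2}.$$
By (7) and (8), $\Phi_0=\Phi_2=\sigma\Phi_1<0$. Moreover, $\Phi_h\ge\Phi_0$ for even $h$, and $\Phi_h\ge\Phi_0/\sigma$ for odd $h$.

Choose $\alpha>0$ with $2\sigma^2\alpha^2=-\Phi_0$. For even $t$, define vectors in $\ell_2(\mathbb Z)\oplus\mathbb R^2$ by
$$E^t=\big((e_{t-j})_j,\ \alpha,\ 0\big),\qquad Y^t=\big((f_{t-j})_j,\ \alpha,\ \sigma\alpha\big).$$
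For odd $t$, use the same formulas with the last two coordinates interchanged. Then
$$\|Y^t\|^2-\rho_\dagger^2\|E^t\|^2=\Phi_0+2\sigma^2\alpha^2=0.$$
The quantity $\|Y^{t+h}-Y^t\|^2-\rho_\dagger^2\|E^{t+h}-E^t\|^2$ equals $2(\Phi_0-\Phi_h)\le0$ for even $h$. For odd $h$ it equals
$$2(\Phi_0-\Phi_h)-4\sigma(1-\sigma)\alpha^2=2(\Phi_0/\sigma-\Phi_h)\le0.$$
Hence the assignment $0\mapsto0$, $E^t\mapsto Y^t$ is $\rho_\dagger$-Lipschitz.

**Step 3: a finite cycle.** The $\ell_2(\mathbb Z)$ component of $E^t-Y^t$ is $\mathbf 1_t$. Together with the Lipschitz bound, this shows that the points $0$ and $E^t$, $t\in\mathbb Z$, have mutual distances at least $1/2$. Since $\rho>\rho_\dagger$, the assignment remains $\rho$-Lipschitz after any sufficiently small $\ell_2$ perturbation of $e$, with $f=e-\mathbf 1_0$ and $\alpha$ unchanged.

We may thus assume that $e$ is supported in some interval $[-L,L]$, that $e_0=e_{-1}=c\ne0$, and that $e_j\ne c$ for all other $j$. Take an even $P>4L+2$ and regard $e,f$ as sequences on $\mathbb Z_P$. Norms, and distances between shifts by $|h|\le P/2$, do not change. So the resulting $P$-periodic assignment is $\rho$-Lipschitz.

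**Step 4: the problem.** Let $S=\{\star\}\cup\mathbb Z_P$ and $s=P+1$. Put $\bar x_\star=Z$, and $\bar x=-c$ on $\mathbb Z_P$. Take disjoint sets $J_0,J_1$ outside $S$, each of size $N=k-P$. They fit because $d\ge2k$.

Embed the last two coordinates of $E^t$ and $Y^t$ isometrically, by spreading them evenly over $J_0$ and $J_1$ respectively. Set both vectors to zero at $\star$ and at all unused indices. Define $x^t=\bar x+E^t$ for $t\ge1$, and prescribe
$$B(\bar x)=\bar x,\qquad B(x^t)=\bar x+Y^t,\qquad B(0)=x^1+\mathbf 1_2,$$
where $2\in\mathbb Z_P$. The distances between these images do not depend on $Z$, whereas $\|\bar x\|\ge Z$ and $\|x^t\|\ge Z$. So for large $Z$ the prescription is $\rho$-Lipschitz. By Kirszbraun's theorem, a $\rho$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant. Let $B$ be such an extension.

**Step 5: the trajectory.** Put $T^t=(S\setminus\{t\bmod P\})\cup J_{t\bmod2}$, a set of size $k$. The vector $x^t$ is supported on $T^t$ and agrees there with $B(x^t)$. Hence $x^t=x[T^t]$. The support of $b^1=\eta B(0)$ is exactly $T^1$, so the first iterate is $x^1$.

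Given the iterate $x^t$, the vector $b^{t+1}$ has exactly one zero in $S$, at index $t+1$. Its other entries in $S$ are bounded away from zero independently of $k$. Outside $S$, it equals $\alpha/\sqrt N$ on $J_{t\bmod2}$, equals $\eta\sigma\alpha/\sqrt N$ on $J_{(t+1)\bmod2}$, and vanishes elsewhere.

Since $\eta\sigma>1$, its $k$ largest entries are those in $T^{t+1}$ once $k$ is large. By induction $S^t=T^t$ for all $t\ge1$, and none of these sets contains $S$. ∎
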